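# Pólya-Gamma versus Kolmogorov-Smirnov: A Coupling and Finite-Sample Comparison of Logistic Gibbs Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Skinny Gibbs, like other Gibbs samplers for logistic regression, can be built on either of two exact augmentations: a latent response with a Kolmogorov-Smirnov (KS) scale, or a Pólya-Gamma (PG) variable. We ask which gives the better Markov chain. We show that the PG variable can be generated from the KS variables without knowing the linear predictor. This yields comparisons for every sample size, design, response and prior with a proper posterior. For the plain two-block sampler, PG reduces the Monte Carlo variance in excess of independent sampling by at least an absolute constant factor, for every square-integrable function. For random-scan Skinny Gibbs, PG has no smaller spectral gap and no larger asymptotic variances. For the usual systematic scan in stationarity, PG flips each inclusion indicator at least as often. We also show that the KS precision dominates 3/2 times the PG precision in the Laplace transform order, which quantifies the gain in step size.

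*Keywords:* Data Augmentation; Gibbs Sampling; Logistic Regression; Skorokhod Embedding; Spectral Gap; Variable Selection

## 1 Introduction

Gibbs samplers for logistic regression rely on latent variables that make the likelihood Gaussian. One construction writes the logistic distribution as a normal scale mixture with a Kolmogorov-Smirnov mixing law (Andrews and Mallows 1974; Stefanski 1991), and was turned into a sampler by Holmes and Held (2006). Another is the Pólya-Gamma augmentation of Polson et al. (2013).

Narisetty, Shen and He (2019) developed Skinny Gibbs, a scalable sampler for variable selection, with the first construction and gave the second as an alternative. Both versions have the same stationary distribution for the coefficients and the model, so selection consistency cannot distinguish them. It is natural to ask whether one of the two chains is always better.

Simulations favor PG (Polson et al. 2013), but we know of no theorem that orders the two. The standard comparison results apply when one sampler integrates out or randomizes variables on which the other conditions. No such relation is apparent here. The KS scheme imputes a continuous response and its variance, while the PG scheme has no latent response.

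We show that the relation nevertheless exists. Both augmentations can be read from one Brownian path with unknown drift, and PG stops watching the path first. Our contributions are as follows.

- We obtain the PG variable from the KS variables by a randomization that does not involve the parameter. Its maximal correlation is bounded away from one, uniformly in the linear predictor (Theorem 3.1).
- For plain two-block samplers with any proper posterior, PG improves the excess variance and the excess relaxation time by an absolute constant factor (Theorem 3.3).
- For Skinny Gibbs, we order spectral gaps and asymptotic variances under random scan, and blockwise lag-one autocorrelations under systematic scan (Theorem 3.4).
- We compare the step sizes of the coefficient update with the explicit constant 3/2 (Theorem 3.5).

Section 2 describes the samplers. Section 3 states the results and relates them to earlier work, and Section 4 concludes. All proofs are in the supplementary materials that follow.

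## 2 Logistic regression with two augmentations

The data are responses $E_1,\dots,E_n\in\{0,1\}$ and an $n\times p$ design $X$ with rows $x_i$. They are fixed throughout. Let $F(\psi)=e^\psi/(1+e^\psi)$. For a parameter $\theta$ with prior $\pi_0$ and linear predictors $\psi_i(\theta)$, the target is

$$
\pi(d\theta)\propto \pi_0(d\theta)\prod_{i=1}^n F\big((2E_i-1)\psi_i(\theta)\big). \tag{1}
$$

### 2.1 Latent variables

Let $s/2$ have the Kolmogorov-Smirnov distribution, which is the law of the maximum absolute value of a standard Brownian bridge. Put $W=s^{-2}$ and let $Y\mid W\sim N(\psi,1/W)$. Then $Y-\psi$ has distribution function $F$ (Andrews and Mallows 1974; Stefanski 1991).

Write $K_\psi$ for the law of $(Y,W)$ given $Y>0$. In the **KS augmentation**, the pairs $U_i=(Y_i,W_i)$ are independent given $\theta$, with $\psi=\psi_i(\theta)$, and are conditioned on $\mathbb 1\{Y_i>0\}=E_i$.

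Let $g$ be the density on $(0,\infty)$ with Laplace transform $1/\cosh\sqrt{\lambda/2}$. The law $PG(1,\psi)$ has density $\cosh(\psi/2)e^{-\psi^2t/2}g(t)$. In the **PG augmentation**, the variables $\omega_i\sim PG(1,\psi_i(\theta))$ are independent given $\theta$. We write $\Omega=\mathrm{Diag}(\omega_i)$.

In both cases, the law of $\theta$ given the latent variables is proportional to

$$
\pi_0(d\theta)\exp\{a^\top\psi(\theta)-\tfrac12\psi(\theta)^\top\Lambda\,\psi(\theta)\}.
$$

For KS, $\Lambda=\mathrm{Diag}(W_i)$ and $a_i=W_iY_i$. For PG, $\Lambda=\Omega$ and $a_i=E_i-1/2$.

### 2.2 Two-block Gibbs sampler

The *plain two-block sampler* alternates between drawing all latent variables jointly given $\theta$ and drawing $\theta$ given them. We regard it as a chain on $\theta$.

A *two-block sampler with an auxiliary variable* also draws a variable $V$ given $\theta$, independently of the latent variables, and conditions on $V$ when drawing $\theta$. For example, take $\theta=\beta$ and let $V$ be the inclusion indicators of a continuous spike and slab prior. This gives the usual spike and slab sampler, with $(Y,W)$ drawn jointly.

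### 2.3 Skinny Gibbs algorithm

Let the columns of $X$ have squared norm $n$. Put $\theta=(\beta,Z)$ with $Z\in\{0,1\}^p$, let $A=\{j:Z_j=1\}$, and set $\psi_i(\theta)=x_{iA}\beta_A$. For spike variance $\tau_0^2$, slab variance $\tau_1^2$ and inclusion probability $q$, the target of Skinny Gibbs (Narisetty et al. 2019, Theorem 3.1) is (1) with

$$
\pi_0(\beta,Z)\propto\Big\{\frac{q\tau_0}{(1-q)\tau_1}\Big\}^{|A|}
\exp\Big\{-\frac{\|\beta_A\|^2}{2\tau_1^2}-\frac{(n+\tau_0^{-2})\|\beta_{A^c}\|^2}{2}\Big\}.
$$

One sweep consists of the following draws from full conditionals.

(a) Draw $\beta_A\sim N(\Sigma X_A^\top a,\Sigma)$, where $\Sigma=(X_A^\top\Lambda X_A+\tau_1^{-2}I)^{-1}$, and $\beta_{A^c}\sim N(0,(n+\tau_0^{-2})^{-1}I)$.

(b) Draw $Z_1,\dots,Z_p$ in turn.

(c) In the KS version, draw $Y$ and then $W$. In the PG version, draw $\omega$.

We call this the *systematic scan*. The same definition applies to any target (1) with $\theta$ split into blocks $\theta_1,\dots,\theta_d$. For Skinny Gibbs, $d=p+1$.

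A *random scan* updates $\theta_l$ with probability $r_l$ and the latent variables with probability $r_0>0$. In its KS version, the latent update may refresh $Y$, $W$ or both, in any fixed proportions.

**Remark 1 (Exact versions).** Narisetty et al. (2019) implement the KS step through a $t$ approximation, which changes the target slightly. Our results concern the exact samplers above.

## 3 Theoretical results

**Notations.** Let $c_k$ be the lag-$k$ autocovariance of $f(\theta)$ along a stationary chain. The asymptotic variance is

$$
v(f)=\liminf_{z\uparrow1}\Big(c_0+2\sum_{k\ge1}z^kc_k\Big)\in[0,\infty].
$$

It equals $c_0+2\sum_k c_k$ whenever that series converges. For a reversible kernel $P$, put $\mathcal E(h)=\langle h,(I-P)h\rangle$ and $\mathrm{Gap}=\inf_h\mathcal E(h)/\mathrm{Var}(h)$. The symbol $\preceq$ denotes the positive semidefinite order.

Our first result concerns a single observation.

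**Theorem 3.1.** *There exist a Markov kernel $R$ from $(0,\infty)^2$ to $(0,\infty)$ and a constant $\rho\in(0,1)$, neither depending on $\psi$, with the following properties. For every $\psi\in\mathbb R$, if $U=(Y,W)\sim K_\psi$ and $\omega\mid U\sim R(U,\cdot)$, then*

*(a) $\omega\sim PG(1,\psi)$, and $\omega\le W$ almost surely;*

*(b) $\mathrm{Var}\big(\mathbb E[h(\omega)\mid U]\big)\le\rho\,\mathrm{Var}\big(h(\omega)\big)$ for every square-integrable $h$.*

Part (a) says that the PG experiment is a garbling of the KS experiment in the sense of Blackwell (1953). Part (b) says that the garbling always discards a fixed fraction of the variance. Both properties pass to $n$ observations with no loss in the constant, so the comparisons below need only one condition.

**Condition 3.2 (On the Target).** *The parameter space is standard Borel, $\pi_0$ is $\sigma$-finite, the $\psi_i$ are measurable, and (1) defines a probability measure that is not a point mass.*

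**Theorem 3.3.** *Under Condition 3.2, the plain two-block samplers satisfy, for every $f\in L^2(\pi)$,*

$$
v_{PG}(f)-\mathrm{Var}_\pi f\le\rho\,\{v_{KS}(f)-\mathrm{Var}_\pi f\},
\qquad
\frac1{\mathrm{Gap}_{PG}}-1\le\rho\Big(\frac1{\mathrm{Gap}_{KS}}-1\Big),
$$

*where $\rho<1$ is the constant of Theorem 3.1. For two-block samplers with the same auxiliary variable, both inequalities hold with $\rho$ replaced by one.*

**Remark 2 (No reverse inequality).** Let $\psi_i=\theta\in\{-1,1\}$ with a uniform prior, and let half of the responses be ones. Since $PG(1,1)=PG(1,-1)$, the PG sampler gives independent draws. If $p_\pm$ are the densities of $(U_1,\dots,U_n)$ given $\theta=\pm1$, then

$$
\mathrm{Gap}_{KS}=2\int\frac{p_+p_-}{p_++p_-}\le\int\sqrt{p_+p_-}=\alpha^n,
$$

where $\alpha<1$ is the Hellinger affinity of $K_1$ and $K_{-1}$.

Skinny Gibbs has more than two blocks, and its $\theta$-component is not a Markov chain. The next result covers it, along with any other blocking of $\theta$.

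**Theorem 3.4.** *Assume Condition 3.2 and let $f\in L^2(\pi)$.*

*(a) For random scans with the same probabilities $r_0,\dots,r_d$,*

$$
\mathrm{Gap}_{PG}\ge\mathrm{Gap}_{KS}\qquad\text{and}\qquad v_{PG}(f)\le v_{KS}(f).
$$

*(b) For stationary systematic scans, if $f$ depends on a single block, its lag-one autocovariance is no larger under PG than under KS. In particular, each $Z_j$ in Skinny Gibbs is at least as likely to flip during a sweep under PG.*

*(c) Take $r_0=2/(d+2)$ and $r_l=1/(d+2)$ for $l\ge1$. The random-scan PG sampler and the systematic-scan KS sampler satisfy*

$$
v^{\rm random}_{PG}(f)/(d+2)\le2\,v^{\rm systematic}_{KS}(f).
$$

The division by $d+2$ in (c) converts single updates into sweeps. Our last result gives an explicit constant for the coefficient update.

**Theorem 3.5.** *(a) If $(Y,W)\sim K_\psi$ and $\omega\sim PG(1,\psi)$, then*

$$
\mathbb E e^{-\lambda W}\le\mathbb E e^{-3\lambda\omega/2}\qquad\text{for all }\psi\in\mathbb R,\ \lambda\ge0 .
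$$

*The constant $3/2$ cannot be replaced by any number above $14\zeta(3)/\pi^2\approx1.705$.*

*(b) Let $\Delta$ be the change in $\beta_A$ made by step (a) of Skinny Gibbs in stationarity. Then*

$$
\begin{aligned}
\mathbb E_{PG}[\Delta\Delta^\top\mid Z]&=2\,\mathbb E\big[(X_A^\top\Omega X_A+\tau_1^{-2}I)^{-1}\mid Z\big],\\
\mathbb E_{KS}[\Delta\Delta^\top\mid Z]&\preceq2\,\mathbb E\big[(\tfrac32X_A^\top\Omega X_A+\tau_1^{-2}I)^{-1}\mid Z\big].
\end{aligned}
$$

*(c) For ordinary logistic regression with a flat prior and a proper posterior, the stationary change $\Delta$ in a joint update of $\beta$ satisfies $\mathbb E_{PG}[\Delta\Delta^\top]\succeq\frac32\,\mathbb E_{KS}[\Delta\Delta^\top]$.*

### 3.1 Comparisons with existing results

Existing convergence theory treats one augmentation at a time. For the PG sampler with Gaussian priors, Choi and Hobert (2013) proved uniform ergodicity, Davis and Hobert (2021) studied estimation of the spectral gap, and Lee and Zhang (2024) gave polynomial mixing bounds. Johndrow et al. (2019) proved slow mixing for imbalanced data. These bounds do not say which of two samplers is better on a given data set. The comparisons with latent-response schemes in Polson et al. (2013) and Zens et al. (2024) are numerical.

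The closest theoretical evidence comes from optimization. The PG augmentation induces the sharpest quadratic minorizer of the logistic log-likelihood (de Leeuw and Lange 2009; Durante and Rigon 2019; Anceschi et al. 2024). That result concerns the mean of the latent precision and does not order Markov operators.

The principle that a less informative augmentation gives a better two-block sampler is known from Liu et al. (1994) and from the sandwich algorithms of Hobert and Marchev (2008). Given Theorem 3.1(a), the version of Theorem 3.3 with constant one is an instance of that principle. Our contribution is that KS and PG are related in this way, that the relation is uniformly strict, and that it carries over to Skinny Gibbs. The comparison of scans behind Theorem 3.4(c) is in the spirit of Greenwood et al. (1998).

Each of the two mixing laws has a classical Brownian interpretation; see Biane et al. (2001). We join the two by the embedding theorem of Rost (1971).

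## 4 Conclusion

The PG variable is a randomized function of the KS variables. As a result, PG is uniformly better for plain two-block sampling and never worse for random-scan Skinny Gibbs. No assumption on sparsity, dimension, the design or the correctness of the model is needed.

Two questions remain open. Our proof gives a value of $\rho$ close to one, and we have not determined the best value. We have also not ordered the asymptotic variances of the two systematic scans, for which we prove Theorems 3.4(b) and 3.5(b). Samplers that add parameter expansion, or that update $Y$ with $\beta$ integrated out, are outside our comparison.

## Supplementary materials

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### Part A: Proof of Theorem 3.1

Let $B$ be a standard Brownian motion started at zero, and let $\varphi_t$ be the $N(0,t)$ density. For a probability measure $\mu$ on $[0,\infty)\times\mathbb R$, let $\mu G$ be the expected occupation measure of space-time Brownian motion started from $\mu$. This process is transient and $\mu G$ is $\sigma$-finite. We use the following case of the theorem of Rost (1971):

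> If $\mu$ and $\nu$ are probability measures with $\nu G\le\mu G$, then the process started from $\mu$ has an almost surely finite randomized stopping time at which its law is $\nu$.

**Step 1: Two ways of stopping.** Let $T$ be the exit time of $B$ from $(-1/2,1/2)$. It has density $g$ and is independent of $B_T$. Let $b(t,a)$ be the probability that a Brownian bridge of duration $t$ from $0$ to $a$ stays in this interval. Then $\mathbb P(T>t,\,B_t\in da)=k(t,a)\,da$, where

$$
k(t,a)=\varphi_t(a)\,b(t,a)=2\cdot\mathbb 1\{|a|<1/2\}\sum_{j=1,3,5,\dots}e^{-\pi^2j^2t/2}\cos(j\pi a). \tag{2}
$$

Now take $W=s^{-2}$ independent of $B$, with $s/2$ Kolmogorov-Smirnov. Brownian scaling gives

$$
\mathbb P(W>t)=\mathbb P\{s/2<1/(2\sqrt t)\}=b(t,0).
$$

Hence $\mathbb P(W>t,\,B_t\in da)=\varphi_t(a)\,b(t,0)\,da$. The difference between the two survival densities is the continuous function

$$
u(t,a)=\varphi_t(a)\{b(t,0)-b(t,a)\}.
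$$

By Anderson's (1955) inequality, the mass that a centered Gaussian measure gives to a symmetric convex set does not increase as the set is translated along a ray. So $b(t,a)$ is nonincreasing in $|a|$. It is also analytic and nonconstant in $a\in(-1/2,1/2)$, by (2). Therefore $u(t,a)>0$ for $a\ne0$.

**Step 2: There is room to stop later than $T$.** Let $T'$ be the additional time after $T$ until $|B-B_T|$ reaches $1/4$. Define $m$ by

$$
m(t,a)\,da=\mathbb P(T\le t<T+T',\ B_t\in da).
$$

We claim that, for some $\varepsilon\in(0,1)$,

$$
\varepsilon\, m\le u\quad\text{almost everywhere}. \tag{3}
$$

The function $m$ vanishes unless $1/4\le|a|\le3/4$, so we restrict attention to such $a$. Also $m\le\varphi_t(a)\{1-b(t,a)\}$. We treat three ranges of $t$.

*Small $t$.* A bridge from $0$ to $a\in[0,1/2]$ reaches $1/2$ with probability $e^{-(1-2a)/(2t)}$. Thus $1-b(t,a)\ge e^{-1/(4t)}$ for $|a|\ge1/4$, and $1-b(t,0)\le2e^{-1/(2t)}$. For $t\le1/8$ the second bound is at most half of the first. This gives $u\ge\frac12\varphi_t(a)\{1-b(t,a)\}\ge m/2$.

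*Large $t$.* We have $u=k(t,0)e^{-a^2/(2t)}-k(t,a)$. By (2), uniformly in the stated range of $a$,

$$
e^{\pi^2t/2}u(t,a)\to2-2\cos(\pi a)\mathbb 1\{|a|<1/2\}\ge2-\sqrt2 .
$$

Brownian motion killed outside $(-1/4,1/4)$ has density $2k(4r,2a)\le Cr^{-1/2}e^{-\pi^2r}$ at time $r$. Moreover $g(t)\le Ce^{-\pi^2t/2}$, as is seen by separating the first exponential in (5) below with $\psi=0$. The strong Markov property gives

$$
m(t,a)\le C\int_0^te^{-\pi^2(t-r)/2}\,r^{-1/2}e^{-\pi^2r}\,dr\le Ce^{-\pi^2t/2}.
$$

*Intermediate $t$.* On the remaining compact set, $u$ is bounded away from zero and $m$ is bounded. This proves (3).

**Step 3: Embedding.** Let $\xi$ be an independent Bernoulli($\varepsilon$) variable and put $S=T+\xi T'$. Let $\mu$ and $\nu$ be the laws of $(S,B_S)$ and $(W,B_W)$. By the strong Markov property, $\mu G$ and $\nu G$ have densities

$$
\varphi_t(a)-k(t,a)-\varepsilon m(t,a)\qquad\text{and}\qquad\varphi_t(a)\{1-b(t,0)\}.
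$$

Their difference is $u-\varepsilon m\ge0$. Apply Rost's theorem to the path after $S$, using fresh randomization. We obtain a randomized stopping time $S^*\ge S$ such that $(S^*,B_{S^*})\sim\nu$ and

$$
T\ \longrightarrow\ (S,B_S)\ \longrightarrow\ (S^*,B_{S^*})\quad\text{is a Markov chain}. \tag{4}
$$

**Step 4: The sign is preserved.** By (2), $\mathbb ES^*=\int_0^\infty b(t,0)\,dt<\infty$. Optional stopping therefore gives

$$
\mathbb E[B_{S^*}\,\mathrm{sign}(B_T)]=\mathbb E|B_T|=1/2 .
$$

The logistic density at zero is $\mathbb E\sqrt{W/(2\pi)}=1/4$, so

$$
\mathbb E|B_{S^*}|=\mathbb E|B_W|=\sqrt{2/\pi}\;\mathbb E\sqrt W=1/2 .
$$

Hence $|B_{S^*}|=B_{S^*}\,\mathrm{sign}(B_T)$ almost surely. Since $B_{S^*}\ne0$ almost surely, the events $\{B_{S^*}>0\}$ and $\{B_T=1/2\}$ coincide up to a null set.

**Step 5: Adding the drift.** Let $\mathbb P_\psi$ give $B$ drift $\psi$, leaving the randomization unchanged. On the stopped $\sigma$-field restricted to $\{S^*<\infty\}$,

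$$
d\mathbb P_\psi/d\mathbb P_0=\exp(\psi B_{S^*}-\psi^2S^*/2).
$$

The measure $e^{\psi a-\psi^2t/2}\nu(dt,da)$ is the law of $(W,WY)$ when $Y\mid W\sim N(\psi,1/W)$. It has mass one, so $S^*$ is finite under $\mathbb P_\psi$.

Let $\mathbb Q_\psi$ be $\mathbb P_\psi$ conditioned on the event of Step 4, which has probability $F(\psi)$. Under $\mathbb Q_\psi$, the pair $U=(B_{S^*}/S^*,\,S^*)$ has law $K_\psi$, and $T\le S^*$ has density

$$
\frac{e^{\psi/2-\psi^2t/2}g(t)}{2F(\psi)}=\cosh(\psi/2)\,e^{-\psi^2t/2}g(t).
$$

Because $d\mathbb Q_\psi/d\mathbb Q_0$ is a function of $U$, the conditional law of $T$ given $U$ does not depend on $\psi$. Call it $R$ and set $\omega=T$. This proves (a). For the same reason, (4) remains valid under $\mathbb Q_\psi$.

**Step 6: Uniform loss of variance.** Work under $\mathbb Q_\psi$. For any drift, the time and side of exit from a symmetric interval are independent, by the same change of measure. Thus $T$, $T'$, $\xi$ and the side of the second exit are independent. The value of $B_S$ reveals $\xi$. By (4),

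$$
\mathrm{Var}\big(\mathbb E[h(T)\mid U]\big)\le(1-\varepsilon)\mathrm{Var}\,h(T)+\varepsilon\,\mathrm{Var}\big(\mathbb E[h(T)\mid T+T']\big).
$$

It remains to bound the maximal correlation of $T$ and $T+T'$ away from one, uniformly in $\psi$.

The exit time from $(-\delta,\delta)$ has Laplace transform $\cosh(\delta\psi)/\cosh(\delta\sqrt{\psi^2+2\lambda})$. The product formula for $\cosh$ gives

$$
T\overset d=\sum_{j\ \rm odd}\frac{2e_j}{\pi^2j^2+\psi^2},
\qquad
T'\overset d=\sum_{j\ \rm odd}\frac{2e_j'}{4\pi^2j^2+\psi^2}, \tag{5}
$$

with independent standard exponential variables $e_j,e_j'$.

Let $N=\lfloor|\psi|\rfloor+1$. For smooth compactly supported $f$, put $H(t)=\mathbb Ef(t+T')$. The exponential law satisfies the Poincaré inequality $\mathrm{Var}\,h\le4\,\mathbb E(h')^2$ (see Bobkov and Ledoux 1997). Tensorizing,

$$
\mathrm{Var}\,H(T)\le4\sum_{j\ \rm odd}\frac4{(\pi^2j^2+\psi^2)^2}\;\mathbb EH'(T)^2\le CN^{-3}\,\mathbb EH'(T)^2. \tag{6}
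$$

Let $\Gamma$ be the sum of the first $N+2$ variables $e_j'$, and write the sum of the first $N+2$ terms of $T'$ as $D\Gamma$. The variable $D$ depends only on the proportions $e_j'/\Gamma$, so it is independent of $\Gamma\sim\mathrm{Gamma}(N+2)$. It is a weighted average of the first $N+2$ coefficients, so $D\ge cN^{-2}$. Integration by parts in $\Gamma$ gives

$$
H'(t)=\mathbb E\Big[f(t+T')\,\frac1D\Big(1-\frac{N+1}\Gamma\Big)\Big].
$$

The factor $1-(N+1)/\Gamma$ has mean zero and variance $1/N$. By the Cauchy-Schwarz inequality, $H'(t)^2\le CN^3\,\mathrm{Var}f(t+T')$. Together with (6),

$$
\mathrm{Var}\,H(T)\le C\,\mathbb E\,\mathrm{Var}\{f(T+T')\mid T\}=C\{\mathrm{Var}f(T+T')-\mathrm{Var}\,H(T)\}.
$$

Such $f$ are dense in $L^2$, and maximal correlation is symmetric in its two arguments. The squared maximal correlation is therefore at most $C/(1+C)$. Part (b) follows with $\rho=1-\varepsilon/(1+C)$. $\square$

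### Part B: Proofs of Theorems 3.3 and 3.4

Draw $(\theta,U)$ from the KS posterior. Then draw $\omega_i\sim R\big((|Y_i|,W_i),\cdot\big)$ independently. Given $\theta$, the pair $(|Y_i|,W_i)$ has law $K_{(2E_i-1)\psi_i}$. Since $PG(1,\psi)$ is even in $\psi$, the pair $(\theta,\omega)$ follows the PG posterior. By construction, $\omega$ is independent of $\theta$ given $U$.

For square-integrable $h(\theta,\omega)$, write $\tilde h=\mathbb E[h\mid\theta,U]$. If $h$ depends only on $\omega$, then $\tilde h$ depends only on $U$.

Given $\theta$, the map $h\mapsto\tilde h$ is a tensor product of $n$ operators. Each fixes constants and, by Theorem 3.1(b), maps centered functions to centered functions with norm at most $\sqrt\rho$. The tensor product has the same bound on centered functions (Witsenhausen 1975). Hence

$$
\mathbb E\,\mathrm{Var}(\tilde h\mid\theta)\le\rho\,\mathbb E\,\mathrm{Var}(h\mid\theta). \tag{7}
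$$

We also use a consequence of the spectral theorem. For a self-adjoint operator $0\preceq Q\preceq I$,

$$
\sum_{k\ge0}\langle f,Q^kf\rangle=\sup_h\{2\langle f,h\rangle-\langle h,(I-Q)h\rangle\}, \tag{8}
$$

where both sides may be infinite. From now on, $f$ is a centered function of $\theta$.

**Proof of Theorem 3.3.** Let $L$ be either $U$ or $\omega$, and put $Jf=\mathbb E[f\mid L]$. The plain two-block kernel is $P=J^*J$, and $\langle h,(I-JJ^*)h\rangle=\mathbb E\,\mathrm{Var}(h(L)\mid\theta)$. Applying (8) to $Jf$ and $JJ^*$ gives

$$
\frac{v(f)-\mathrm{Var}f}2=\sum_{k\ge1}\langle f,P^kf\rangle
=\sup_{h(L)}\big\{2\,\mathbb E[fh]-\mathbb E\,\mathrm{Var}(h\mid\theta)\big\}. \tag{9}
$$

Given $h(\omega)$, use the test function $\tilde h/\rho$ in the KS version of (9). We have $\mathbb E[f\tilde h]=\mathbb E[fh]$. By (7), the resulting value is at least $1/\rho$ times the PG value of $h$. This proves the first inequality. The supremum of (9) over $f$ of unit variance is $1/\mathrm{Gap}-1$, which proves the second.

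With an auxiliary variable, draw $V$ given $\theta$ independently of $(U,\omega)$. Then

$$
\langle f,P_{PG}f\rangle=\|\mathbb E[f\mid V,\omega]\|^2\le\|\mathbb E[f\mid V,U,\omega]\|^2=\|\mathbb E[f\mid V,U]\|^2=\langle f,P_{KS}f\rangle .
$$

So $P_{PG}\preceq P_{KS}$. This orders the gaps, and (8) orders the variances. $\square$

**Proof of Theorem 3.4.** (a) Each random-scan kernel is an average of orthogonal projections. Fix $h(\theta,\omega)$ and a block $l\ge1$, and let $h_l=\mathbb E[h\mid\theta_{-l},\omega]$. The kernel $R$ does not involve $\theta$, so $\tilde h_l$ is a function of $(\theta_{-l},U)$. Therefore

$$
\mathbb E\,\mathrm{Var}(\tilde h\mid\theta_{-l},U)\le\|\tilde h-\tilde h_l\|^2\le\|h-h_l\|^2=\mathbb E\,\mathrm{Var}(h\mid\theta_{-l},\omega). \tag{10}
$$

Every KS latent update conditions on at least $\theta$. Its Dirichlet form at $\tilde h$ is thus at most

$$
\mathbb E\,\mathrm{Var}(\tilde h\mid\theta)=\mathbb E\,\mathrm{Var}(h\mid\theta)-\|h-\tilde h\|^2 .
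$$

Summing with weights $r_l$ gives

$$
\mathcal E_{PG}(h)\ge\mathcal E_{KS}(\tilde h)+r_0\|h-\tilde h\|^2. \tag{11}
$$

Since $\langle f,\tilde h\rangle=\langle f,h\rangle$, (8) and (11) give $v_{PG}(f)\le v_{KS}(f)$.

A nonconstant test function of $U$ alone shows that $\mathrm{Gap}_{KS}\le r_0$. Hence (11) also gives

$$
\mathcal E_{PG}(h)\ge\mathrm{Gap}_{KS}\big(\mathrm{Var}\,\tilde h+\|h-\tilde h\|^2\big)=\mathrm{Gap}_{KS}\,\mathrm{Var}\,h .
$$

(b) If $f$ depends only on $\theta_l$, it can change only at one update in each sweep. The state just before that update is stationary. The expected squared change of $f$ over a sweep is therefore $2\,\mathbb E\,\mathrm{Var}(f\mid\theta_{-l},L)$, and it also equals $2(c_0-c_1)$. Apply (10) with $h=f$. For $f=Z_j$, the expected squared change is the flip probability.

(c) Write the systematic KS kernel as a product $P=P_1\cdots P_M$ of $M=d+2$ orthogonal projections. For $0<z<1$, define

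$$
g_M=\sum_{k\ge0}z^kP^kf,\qquad g_{l-1}=P_lg_l,\qquad\delta_l=g_l-g_{l-1}.
$$

Then $f=g_M-zg_0=\sum_l\delta_l+(1-z)g_0$. By Pythagoras' theorem,

$$
v_z:=2\langle f,g_M\rangle-\|f\|^2=\|g_M\|^2-z^2\|g_0\|^2=\sum_l\|\delta_l\|^2+(1-z^2)\|g_0\|^2 .
$$

For any $h$ we have $\langle\delta_l,h\rangle=\langle\delta_l,(I-P_l)h\rangle$. Consequently,

$$
2\langle f,h\rangle\le v_z+\sum_l\|(I-P_l)h\|^2+(1-z)\|h\|^2 .
$$

The sum equals $M\mathcal E_{KS}(h)$ for the uniform random scan over these $M$ projections. Take the lower limit as $z\uparrow1$, and then the supremum over $h$. By (8),

$$
\{v^{\rm random}_{KS}(f)+\mathrm{Var}f\}/(2M)\le v^{\rm systematic}_{KS}(f).
$$

Part (a) completes the proof. $\square$

### Part C: Proof of Theorem 3.5

(a) The scale mixture identity is $\mathbb E[\sqrt{W/(2\pi)}\,e^{-Wx^2/2}]=\frac14\mathrm{sech}^2(x/2)$, under the unconditional law of $W$. Integrating over $Y>0$ gives

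$$
F(\psi)\,\mathbb E_{K_\psi}e^{-\lambda W}=\frac14\int_{-\infty}^\psi\mathrm{sech}^2\big(\sqrt{x^2+2\lambda}/2\big)\,dx .
$$

For the PG variable,

$$
F(\psi)\,\mathbb Ee^{-3\lambda\omega/2}=\tfrac12e^{\psi/2}\,\mathrm{sech}\big(\sqrt{\psi^2+3\lambda}/2\big).
$$

Both expressions vanish as $\psi\to-\infty$, so it suffices to order their derivatives in $\psi$.

Let $\phi(y)=\log\cosh(\sqrt y/2)$. Its derivative $\phi'(y)=\tanh(\sqrt y/2)/(4\sqrt y)$ is positive and decreasing. Put $\eta=\sqrt{x^2+3\lambda}$, and note that $|4x\phi'(\eta^2)|\le\tanh(\eta/2)<1$. The required inequality at $\psi=x$ is

$$
\Phi(\lambda):=2\phi(x^2+2\lambda)+\frac x2-\phi(\eta^2)+\log\{1-4x\phi'(\eta^2)\}\ge0 .
$$

We have $\Phi(0)=0$. Since $\phi'(x^2+2\lambda)\ge\phi'(\eta^2)$,

$$
\Phi'(\lambda)\ge\phi'(\eta^2)+\frac{12x\,|\phi''(\eta^2)|}{1-4x\phi'(\eta^2)} .
$$

This is positive when $x\ge0$. When $x<0$, put $r=-4x\phi'(\eta^2)\le\tanh(\eta/2)$. Then

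$$
\frac r{1+r}\le e^{-\eta/2}\sinh(\eta/2),
\qquad
\frac{|\phi''(\eta^2)|}{\phi'(\eta^2)^2}=\frac{\sinh\eta-\eta}{\eta\sinh^2(\eta/2)},
$$

and so

$$
\frac{\Phi'(\lambda)}{\phi'(\eta^2)}\ge1-\frac{3r}{1+r}\,\frac{|\phi''(\eta^2)|}{\phi'(\eta^2)^2}\ge1-\frac{6(\sinh\eta-\eta)}{\eta(e^\eta-1)} .
$$

The last expression is nonnegative, because a comparison of Taylor coefficients gives

$$
\eta(e^\eta-1)-6(\sinh\eta-\eta)\ge\eta^2(1-\eta/4)^2+\eta^4(1-\eta+\eta^2)/120\ge0 .
$$

For the upper limit on the constant, take $\psi=0$ and let $\lambda\downarrow0$. Any admissible constant is at most $\mathbb EW/\mathbb E\omega$. Here $\mathbb E\omega=1/4$, and (2) gives

$$
\mathbb EW=\int_0^\infty\sqrt{2\pi t}\;k(t,0)\,dt=\frac{7\zeta(3)}{2\pi^2}.
$$

(b) Let $D$ be positive definite and $y$ a fixed vector. Consider $y^\top(X_A^\top\Lambda X_A+D)^{-1}y$ as a function of one diagonal entry $w$ of $\Lambda$. By the Sherman-Morrison formula, it has the form

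$$
\alpha_0+\frac{\alpha_1}{1+\alpha_2w}=\alpha_0+\alpha_1\int_0^\infty e^{-t}e^{-t\alpha_2w}\,dt,\qquad\alpha_1,\alpha_2\ge0 .
$$

Given $\theta$, the diagonal entries are independent. By (a), replacing the $W_i$ one at a time by independent copies of $3\omega_i/2$ cannot decrease the expectation. Hence

$$
\mathbb E\big[(X_A^\top\mathrm{Diag}(W_i)X_A+D)^{-1}\mid\theta\big]\preceq\mathbb E\big[(\tfrac32X_A^\top\Omega X_A+D)^{-1}\mid\theta\big]. \tag{12}
$$

In stationarity, the old and new values of $\beta_A$ are independent and identically distributed given $Z$ and the latent variables, with covariance $\Sigma$. Thus $\mathbb E[\Delta\Delta^\top\mid Z]=2\,\mathbb E[\Sigma\mid Z]$. Take $D=\tau_1^{-2}I$ in (12) and average over $\beta$ given $Z$.

(c) Propriety forces $X$ to have full column rank. Apply (12) with $X_A=X$ and $D=\delta I$, and let $\delta\downarrow0$ by monotone convergence of the quadratic forms. The identity $\mathbb E[\Delta\Delta^\top]=2\,\mathbb E(X^\top\Lambda X)^{-1}$ gives the result. $\square$

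## References

Anceschi, N., Castiglione, C., Rigon, T., Zanella, G., and Durante, D. (2024), "Optimal and Computationally Tractable Lower Bounds for Logistic Log-Likelihoods," arXiv:2410.10309.

Anderson, T. W. (1955), "The Integral of a Symmetric Unimodal Function over a Symmetric Convex Set and Some Probability Inequalities," *Proceedings of the American Mathematical Society*, 6, 170–176.

Andrews, D. F. and Mallows, C. L. (1974), "Scale Mixtures of Normal Distributions," *Journal of the Royal Statistical Society, Series B*, 36, 99–102.

Biane, P., Pitman, J., and Yor, M. (2001), "Probability Laws Related to the Jacobi Theta and Riemann Zeta Functions, and Brownian Excursions," *Bulletin of the American Mathematical Society*, 38, 435–465.

Blackwell, D. (1953), "Equivalent Comparisons of Experiments," *Annals of Mathematical Statistics*, 24, 265–272.

Bobkov, S. and Ledoux, M. (1997), "Poincaré's Inequalities and Talagrand's Concentration Phenomenon for the Exponential Distribution," *Probability Theory and Related Fields*, 107, 383–400.

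Choi, H. M. and Hobert, J. P. (2013), "The Polya-Gamma Gibbs Sampler for Bayesian Logistic Regression Is Uniformly Ergodic," *Electronic Journal of Statistics*, 7, 2054–2064.

Davis, B. and Hobert, J. P. (2021), "Approximating the Spectral Gap of the Pólya-Gamma Gibbs Sampler," arXiv:2104.13419.

de Leeuw, J. and Lange, K. (2009), "Sharp Quadratic Majorization in One Dimension," *Computational Statistics and Data Analysis*, 53, 2471–2484.

Durante, D. and Rigon, T. (2019), "Conditionally Conjugate Mean-Field Variational Bayes for Logistic Models," *Statistical Science*, 34, 472–485.

Greenwood, P. E., McKeague, I. W., and Wefelmeyer, W. (1998), "Information Bounds for Gibbs Samplers," *Annals of Statistics*, 26, 2128–2156.

Hobert, J. P. and Marchev, D. (2008), "A Theoretical Comparison of the Data Augmentation, Marginal Augmentation and PX-DA Algorithms," *Annals of Statistics*, 36, 532–554.

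Holmes, C. C. and Held, L. (2006), "Bayesian Auxiliary Variable Models for Binary and Multinomial Regression," *Bayesian Analysis*, 1, 145–168.

Johndrow, J. E., Smith, A., Pillai, N., and Dunson, D. B. (2019), "MCMC for Imbalanced Categorical Data," *Journal of the American Statistical Association*, 114, 1394–1403.

Lee, H. and Zhang, K. (2024), "Fast Mixing of Data Augmentation Algorithms: Bayesian Probit, Logit, and Lasso Regression," arXiv:2412.07999.

Liu, J. S., Wong, W. H., and Kong, A. (1994), "Covariance Structure of the Gibbs Sampler with Applications to the Comparisons of Estimators and Augmentation Schemes," *Biometrika*, 81, 27–40.

Narisetty, N. N., Shen, J., and He, X. (2019), "Skinny Gibbs: A Consistent and Scalable Gibbs Sampler for Model Selection," *Journal of the American Statistical Association*, 114, 1205–1217.

Polson, N. G., Scott, J. G., and Windle, J. (2013), "Bayesian Inference for Logistic Models Using Pólya-Gamma Latent Variables," *Journal of the American Statistical Association*, 108, 1339–1349.

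Rost, H. (1971), "The Stopping Distributions of a Markov Process," *Inventiones Mathematicae*, 14, 1–16.

Stefanski, L. A. (1991), "A Normal Scale Mixture Representation of the Logistic Distribution," *Statistics and Probability Letters*, 11, 69–70.

Witsenhausen, H. S. (1975), "On Sequences of Pairs of Dependent Random Variables," *SIAM Journal on Applied Mathematics*, 28, 100–113.

Zens, G., Frühwirth-Schnatter, S., and Wagner, H. (2024), "Ultimate Pólya Gamma Samplers: Efficient MCMC for Possibly Imbalanced Binary and Categorical Data," *Journal of the American Statistical Association*, 119, 2548–2559.
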